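# Short proofs of accommodation and butterfly loops for a class of Duhem hysteresis operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main results of Vasquez-Beltran, Jayawardhana and Peletier on the Duhem operator, the second in a corrected form. First, suppose that the two vector fields satisfy Babuška's monotonicity conditions and agree along the graph of a continuous function. Then every output produced by an absolutely continuous periodic input approaches a periodic output, which is unique if the conditions are strict and the input is not constant. Second, the operator has attracting butterfly loops if the conditions are strict and the vector fields increase strictly with the input, have intersecting zero-level curves, and satisfy a steepness condition at infinity. The steepness condition is missing from the original statement, but follows from bounds that its proof uses. We show that the hypotheses printed in the arXiv version are contradictory, and that correcting only the faulty sign gives a false statement.

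## I. INTRODUCTION

Hysteresis occurs in magnetism, friction and smart materials, and it is usually described by phenomenological models. The Duhem model is among the most widely used. Its output follows one differential equation while the input rises and another while it falls. The Dahl and Bouc–Wen models are special cases, and the basic theory can be found in [1]–[3].

A Duhem operator has the *accommodation property* if its response to a periodic input becomes periodic in the limit. This was proved for the semilinear model in [4] and for Babuška's model in [5]. A closed input-output orbit may cross itself and form a *butterfly loop*. Such loops were obtained by transforming simple loops in [6], and from Preisach operators in [7].

Vasquez-Beltran, Jayawardhana and Peletier [8] treated both questions for general scalar Duhem operators with monotone vector fields. Their main results are accommodation for inputs with one maximum and one minimum per period [8, Props. 3.5 and 3.6], and the existence of butterfly loops [8, Prop. 4.3]. We know of no other proofs in this generality. All our references to [8] concern the arXiv version; we have not compared it with the journal text.

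Our first contribution, in Section III, is a direct proof of accommodation under the hypotheses of [8], valid for every absolutely continuous periodic input. The proof in [8] splits the input into monotone pieces, studies two interlaced sequences in four lemmas, and concludes by contradiction. We instead trap the output between two explicit barriers, so the input never has to be split.

Our second contribution, in Section IV, is a short proof of the butterfly theorem from one lemma and four inequalities. It needs no tangent cones, no Nagumo theorem and no perturbation of an intersection point. The statement in [8] requires a repair, since it is vacuous as printed and false if only its sign error is corrected. We prove its full conclusion under a steepness condition that holds whenever the bounds used in the original proof hold. We also obtain that the loop has exactly two lobes.

Several ingredients are borrowed. Comparing a solution with its translate by one period is Massera's argument [9], and non-expansion estimates are standard for convergent systems [10]. Our barriers build on the subtraction of the anhysteresis slope in [8, Eq. (15)], and a special case of the resulting variable $y-G(u)$ appears in [11, Eq. (28)]. The plan of comparing each branch of the butterfly with both zero-level curves is that of [8]. A slope gap like ours is used in [12, Lemma 1] to force a different intersection.

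## II. PRELIMINARIES

**Notation.** We write $\mathbb R_+=[0,\infty)$ and $w_+=\max\{w,0\}$. The abbreviation AC means absolutely continuous on compact intervals.

Let $f_1,f_2\colon\mathbb R^2\to\mathbb R$ be continuous. For an AC input $u\colon\mathbb R_+\to\mathbb R$, the output $y=\Phi(u,y_0)$ of the Duhem operator is the AC solution of

$$
\dot y=F(t,y),\quad y(0)=y_0,\qquad
F(t,\gamma):=\begin{cases}f_1(u(t),\gamma)\,\dot u(t),&\dot u(t)\ge0,\\ f_2(u(t),\gamma)\,\dot u(t),&\dot u(t)<0.\end{cases}
\tag{1}
$$

As in [8], we assume throughout that there is a continuous *anhysteresis function* $\alpha$, that is,

$$
f_1(v,\alpha(v))=f_2(v,\alpha(v))\qquad\text{for all }v\in\mathbb R. \tag{2}
$$

*Babuška's conditions* are the following.

**(M)** For each $v$, the function $f_1(v,\cdot)$ is nonincreasing and $f_2(v,\cdot)$ is nondecreasing.

We say that (M) holds *strictly* if both functions are strictly monotone. Under (M), the function $F(t,\cdot)$ is nonincreasing, whatever the sign of $\dot u(t)$.

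From the theory of differential equations we use only the Peano–Carathéodory theorem [13, Ch. I]. It concerns right-hand sides that are measurable in time, continuous in the state, and bounded on each compact set by an integrable function of time. For these, a local solution passes through every point and can be continued as long as it stays bounded.

All our comparison arguments rest on one observation.

**Lemma 2.1.** *If $w$ is AC on an interval and $\dot w\le0$ almost everywhere on $\{w>0\}$, then $w_+$ is nonincreasing.*

*Proof.* Almost everywhere, $\frac{d}{dt}(w_+)^2=2w_+\dot w\le0$. ∎

## III. THE ACCOMMODATION PROPERTY OF THE DUHEM OPERATOR

### A. The Duhem operator with bounded inputs

**Lemma 3.1.** *Assume (M), and let $y,\tilde y$ solve $\dot y=F(t,y)$ for the same bounded AC input $u$. Then:*

*a) $y-\tilde y$ never changes sign, and $|y-\tilde y|$ is nonincreasing;*

*b) $y$ is bounded.*

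*Proof.* a) Since $F(t,\cdot)$ is nonincreasing, Lemma 2.1 applies to both $y-\tilde y$ and $\tilde y-y$.

b) Put $G(v)=\int_0^v f_1(s,\alpha(s))\,ds$. By (2), for either sign of $\dot u$,

$$
\tfrac{d}{dt}G(u)=F(t,\alpha(u)).
$$

Choose $K$ so large that $|y(0)-G(u(0))|\le K$ and $|\alpha(u)-G(u)|\le K$ at all times. Let $w=y-G(u)-K$. Wherever $w>0$ we have $y>\alpha(u)$, and hence

$$
\dot w=F(t,y)-F(t,\alpha(u))\le0.
$$

As $w(0)\le0$, Lemma 2.1 gives $w\le0$. The same argument applies to $G(u)-K-y$. Therefore $G(u)-K\le y\le G(u)+K$. ∎

In particular, (1) has exactly one solution, and it exists for all $t\ge0$.

### B. The Duhem operator with periodic inputs

**Proposition 3.2.** *Assume (2) and (M), and let $u$ be AC and $T$-periodic.*

*a) For every output $y$ there is a $T$-periodic output $y_*$ such that $y(t)-y_*(t)\to0$ as $t\to\infty$.*

*b) If (M) holds strictly and $u$ is not constant, there is only one $T$-periodic output.*

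*Proof.* a) The translate $y(\cdot+T)$ is also an output for $u$. By Lemma 3.1, the sequence $y(nT)$ is therefore monotone and bounded. Let $\gamma_*$ be its limit and put $y_*=\Phi(u,\gamma_*)$. Again by Lemma 3.1,

$$
\sup_{t\ge0}|y(t+nT)-y_*(t)|\le|y(nT)-\gamma_*|\to0 .
$$

Hence $y_*(t+T)=\lim_n y(t+(n+1)T)=y_*(t)$, and the same estimate then gives $y-y_*\to0$.

b) The distance between two $T$-periodic outputs $y_*,\tilde y_*$ is periodic and nonincreasing, so their difference is constant. Thus $F(t,y_*)=F(t,\tilde y_*)$ almost everywhere. The function $F(t,\cdot)$ is injective on the set of times where $\dot u\ne0$, and this set has positive measure. So the constant is zero. ∎

Call a periodic input *simple* if, up to a time shift, it rises from $v_{\min}$ to $v_{\max}$ on $[0,t_1]$ and falls back on $[t_1,T]$. For such an input, the sequences studied in [8] are $\gamma_n=y(nT)$ and $\zeta_n=y(t_1+nT)$. They converge to $y_*(0)$ and $y_*(t_1)$, and in the strict case these limits do not depend on $y_0$. This proves [8, Props. 3.5 and 3.6] in full.

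### C. Case example: Bouc–Wen operators

For $n\ge1$, let

$$
f_1=A-\beta|\gamma|^n-\zeta\gamma|\gamma|^{n-1},\qquad f_2=A-\beta|\gamma|^n+\zeta\gamma|\gamma|^{n-1}.
$$

Here we may take $\alpha=0$, so $G(v)=Av$. For $\gamma\ne0$, the derivatives $-\partial_\gamma f_1$ and $\partial_\gamma f_2$ equal $n|\gamma|^{n-1}(\zeta\pm\beta\operatorname{sign}\gamma)$. Thus accommodation holds for every AC periodic input if $\zeta\ge|\beta|$. The limit is unique if $\zeta>|\beta|$ and the input is not constant.

## IV. THE DUHEM BUTTERFLY OPERATOR

We use the following hypotheses.

**(B1)** Condition (M) holds strictly, and $f_1,f_2$ are strictly increasing in $v$.

**(B2)** There are AC functions $c_1,c_2$ with $f_i(v,c_i(v))=0$ for all $v$, and a point $v_f$ with $c_1(v_f)=c_2(v_f)$.

**(B3)** There are $R,\delta>0$ such that

$$
f_1(v,R)\le c_2'(v)-\delta\ \text{ for a.e. }v\le-R,\qquad
f_2(v,R)\ge c_1'(v)+\delta\ \text{ for a.e. }v\ge R.
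$$

Remark 4.3 compares them with the hypotheses of [8].

By (B1), $f_1$ is positive below the curve $c_1$ and negative above it. For $v<v'$ we have $f_1(v',c_1(v))>0$, so $c_1$ is strictly increasing. Likewise $c_2$ is strictly decreasing. Assumption (2) is automatic here: $f_1-f_2$ is strictly decreasing in $\gamma$ and has a zero between $c_1(v)$ and $c_2(v)$, which therefore depends continuously on $v$.

**Lemma 4.1.** *Assume (B1)–(B3) and let $a\in\mathbb R$. The equation $p'=f_1(v,p)$ has a solution with $p(a)=c_1(a)$, defined on an open interval containing $[a,\infty)$, such that:*

*a) on $[a,\infty)$, the function $p$ is strictly increasing and $p\le c_1$;*

*b) $p>c_2$ at some point on each side of $a$.*

*Proof.* Put $m=c_1(a)$, and let $p$ be a non-continuable solution of

$$
p'=f_1(v,\max\{p,m\}),\qquad p(a)=m.
$$

To the left of $a$ we have $p'\le f_1(v,m)<0$. To the right of $a$ we have $p'<0\le c_1'$ almost everywhere on $\{p>c_1\}$. Lemma 2.1 gives $p\le c_1$ there, and hence $p'\ge0$. Thus $p\ge m$ on both sides, and $p$ solves $p'=f_1(v,p)$.

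a) Since $m\le p\le c_1$ to the right of $a$, the solution exists on $[a,\infty)$. On an interval of constancy it would equal the strictly increasing function $c_1$, so there is no such interval.

b) Suppose that $p\le c_2$ to the right of $a$. For all large $v$ we then have $p(v)\le c_2(v_f)=c_1(v_f)$, and consequently $p'(v)\ge f_1(v_f+1,c_1(v_f))>0$. These two bounds are incompatible.

Suppose that $p\le c_2$ to the left of $a$. Then $m\le p\le c_2$ there, so $p$ exists on $(-\infty,a]$. Since $p'\le f_1(a-1,m)<0$ for $v\le a-1$, we have $p(v)\ge R$ for all sufficiently negative $v$. By (B3), for almost all sufficiently negative $v$,

$$
(p-c_2)'(v)\le f_1(v,R)-c_2'(v)\le-\delta .
$$

Hence $p-c_2\to+\infty$ as $v\to-\infty$, a contradiction. ∎

The falling branch needs no separate proof. The reflected pair

$$
\tilde f_1(v,\gamma)=-f_2(-v,\gamma),\qquad \tilde f_2(v,\gamma)=-f_1(-v,\gamma) \tag{3}
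$$

satisfies (B1)–(B3) with $\tilde c_1(v)=c_2(-v)$ and $\tilde c_2(v)=c_1(-v)$. If $\tilde p'=\tilde f_1(v,\tilde p)$, then $q(v)=\tilde p(-v)$ solves $q'=f_2(v,q)$.

**Proposition 4.2.** *Assume (B1)–(B3). For every $a<v_f$ there are points*

$$
v_{\min}<a<v_x<b<v_{\max}
$$

*and solutions on $[v_{\min},v_{\max}]$ of*

$$
p'=f_1(v,p),\quad p(a)=c_1(a),\qquad\qquad q'=f_2(v,q),\quad q(b)=c_2(b),
$$

*that agree at $v_{\min}$, $v_x$ and $v_{\max}$. They satisfy $p<q$ on $(v_{\min},v_x)$ and $p>q$ on $(v_x,v_{\max})$.*

*For every simple periodic AC input with extreme values $v_{\min}$ and $v_{\max}$, and every $y_0$, the phase plot converges to the butterfly loop formed by $p$ and $q$.*

*Proof.* Take $p$ from Lemma 4.1, and $\ell<a$ with $p(\ell)>c_2(\ell)$. The open sets

$$
\{v>a:\ c_2(v)>p(a)\}\qquad\text{and}\qquad\{v>a:\ c_2(v)<p(v)\}
$$

cover $(a,\infty)$, because $p(v)>p(a)$ there. The first contains $v_f$, and the second is nonempty by Lemma 4.1b). By connectedness they share a point $b$, so

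$$
p(a)<c_2(b)<p(b).
$$

Apply Lemma 4.1 to the pair (3) at $-b$. This gives a solution $q$ with $q(b)=c_2(b)$ that is strictly decreasing and at most $c_2$ on $(-\infty,b]$. It also gives $r>b$ with $q(r)>c_1(r)$. Both $p$ and $q$ are defined on $[\ell,r]$, and

$$
\begin{aligned}
p(\ell)&>c_2(\ell)\ge q(\ell), &\qquad p(a)&<c_2(b)<q(a),\\
p(b)&>c_2(b)=q(b), & p(r)&\le c_1(r)<q(r).
\end{aligned}
$$

Thus $p-q$ has the signs $+,-,+,-$ at $\ell<a<b<r$. Let $v_{\min}$ be its last zero in $(\ell,a)$ and $v_{\max}$ its first zero in $(b,r)$. On $[a,b]$ it is strictly increasing, so it has exactly one zero $v_x$ there. This proves the first part.

Given the input $u$, put $y_*=p(u)$ on its rising intervals and $y_*=q(u)$ on its falling intervals. The pieces match because $p=q$ at $v_{\min}$ and $v_{\max}$. By the chain rule, $y_*$ is a periodic output, and by Proposition 3.2 it attracts every output. ∎

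The left lobe is traversed counterclockwise and the right lobe clockwise.

**Remark 4.3 (relation to the original statement).** Proposition 4.2 contains the conclusion of [8, Prop. 4.3], where $a,b,p,q$ are called $\upsilon_{a_+},\upsilon_{a_-},\mathcal Y_{u_+},\mathcal Y_{u_-}$. If a backward continuation is not unique, Lemma 4.1 selects a suitable one. The hypotheses differ in two places.

*The sign.* In [8, Lemma 4.2], $f_1$ is required to be strictly *decreasing* in $v$. Together with strict (M), this forces $c_1$ to decrease strictly, whereas $c_1'\ge0$ is also assumed. No operator satisfies these printed hypotheses. The first butterfly example in [8] has the sign used in (B1).

*The steepness.* With that sign corrected, the hypotheses of [8] are (B1), (B2) and the slope bounds

$$
0\le c_1'\le L_1,\qquad -L_2\le c_2'\le0. \tag{4}
$$

The proof of [8, Lemma 4.2] then asserts that $f_1$ falls below $-L_2$, and $f_2$ rises above $L_1$, along the continued branches. This presupposes

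$$
\inf_{\mathbb R^2}f_1<-L_2,\qquad \sup_{\mathbb R^2}f_2>L_1. \tag{5}
$$

Section IV-C shows that (5) does not follow from the other hypotheses, and that the conclusion can fail without it.

Conditions (4) and (5) imply (B3). Indeed, by (B1), $f_1(-R,R)\to\inf f_1$ as $R\to\infty$. So for large $R$, small $\delta$ and almost every $v\le-R$,

$$
f_1(v,R)\le f_1(-R,R)\le-L_2-\delta\le c_2'(v)-\delta .
$$

The inequality for $f_2$ follows in the same way from $f_2(R,R)\to\sup f_2$. Hence Proposition 4.2 covers every operator to which the sign-corrected argument of [8] applies.

### A. An example with cubic zero-level curves

Following [8], take $f_1=c_1(v)-\gamma$ and $f_2=\gamma-c_2(v)$, where $c_1$ is an increasing and $c_2$ a decreasing polynomial of degree three. Conditions (B1) and (B2) are immediate. Condition (B3) holds because $c_1-c_2'\to-\infty$ as $v\to-\infty$ and $-c_2-c_1'\to+\infty$ as $v\to+\infty$. Thus Proposition 4.2 applies, although these curves violate the slope bounds (4).

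### B. Butterfly loops with the opposite orientation

Replacing $f_i(v,\gamma)$ by $-f_i(v,-\gamma)$ turns each output $y$ into $-y$. It preserves (M), and it reverses both the monotonicity in $v$ and the slopes of the zero-level curves. Every operator obtained in this way from one satisfying (B1)–(B3) therefore has attracting butterfly loops of the opposite orientation. The second butterfly example of [8] is this reflection of the first.

### C. A counter-example without the steepness condition

Let

$$
f_1(v,\gamma)=\tanh\frac{v-\gamma}{4},\qquad f_2(v,\gamma)=v+\gamma .
$$

Then (B1), (B2) and (4) hold with $c_1(v)=v$, $c_2(v)=-v$ and $L_1=L_2=1$. Also $\sup f_2=\infty$ and $\inf f_1=-L_2$, so (5) fails only by an equality.

Let $p'=f_1(v,p)$ and $q'=f_2(v,q)$ on a common interval. Put $d=p-q$ and $s=p'\in(-1,1)$. Then $d'-d=s-v-p$ and $s'=\frac14(1-s^2)(1-s)$, so

$$
(d'-d)'=s'-1-s=(1+s)\Big(\tfrac14(1-s)^2-1\Big)<0 .
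$$

Hence $(e^{-v}d)'=e^{-v}(d'-d)$ vanishes at most once. By Rolle's theorem, $d$ has at most two zeros. A rising and a falling branch never meet three times, so no simple periodic input produces a butterfly loop. Condition (5) can therefore be neither omitted nor weakened to non-strict inequalities.

## V. CONCLUSIONS

Under Babuška's conditions and with a continuous anhysteresis function, the barriers $G(u)\pm K$ and Massera's argument give accommodation for all AC periodic inputs. Under (B1)–(B3), the same comparison lemma and four inequalities give attracting butterfly loops with exactly two lobes. The counter-example shows that monotonicity and slope bounds alone do not guarantee such loops.

## REFERENCES

[1] J. W. Macki, P. Nistri and P. Zecca, "Mathematical models for hysteresis," *SIAM Review*, vol. 35, pp. 94–123, 1993.

[2] A. Visintin, *Differential Models of Hysteresis*. Springer, 1994.

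[3] F. Ikhouane, "A survey of the hysteretic Duhem model," *Archives of Computational Methods in Engineering*, vol. 25, 2018.

[4] J. Oh and D. S. Bernstein, "Semilinear Duhem model for rate-independent and rate-dependent hysteresis," *IEEE Transactions on Automatic Control*, vol. 50, pp. 631–645, 2005.

[5] F. Ikhouane, "On Babuška's model for asymmetric hysteresis," *Communications in Nonlinear Science and Numerical Simulation*, 2021.

[6] B. Drinčić, X. Tan and D. S. Bernstein, "Why are some hysteresis loops shaped like a butterfly?" *Automatica*, vol. 47, pp. 2658–2664, 2011.

[7] M. A. Vasquez-Beltran, B. Jayawardhana and R. Peletier, "On the characterization of butterfly and multi-loop hysteresis behavior," arXiv:2012.03605, 2020.

[8] M. A. Vasquez-Beltran, B. Jayawardhana and R. Peletier, "Modeling and analysis of Duhem hysteresis operators with butterfly loops," arXiv:2107.10101, 2021. Journal version: *IEEE Transactions on Automatic Control*, vol. 68, pp. 5977–5990, 2023.

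[9] J. L. Massera, "The existence of periodic solutions of systems of differential equations," *Duke Mathematical Journal*, vol. 17, pp. 457–475, 1950.

[10] A. Pavlov, A. Pogromsky, N. van de Wouw and H. Nijmeijer, "Convergent dynamics, a tribute to Boris Pavlovich Demidovich," *Systems & Control Letters*, vol. 52, pp. 257–261, 2004.

[11] M. Milehins and D. B. Marghitu, "Asymptotic behavior of an unforced Duhem-type hysteretic oscillator," arXiv:2601.01951, 2026.

[12] R. Ouyang, V. Andrieu and B. Jayawardhana, "On the characterization of the Duhem hysteresis operator with clockwise input-output dynamics," arXiv:1201.2035, 2012.

[13] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.
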